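\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\fa}{\mathfrak{a}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\begin{document}
\title{Finite values and nondegenerate Riccati solutions for zero-sum stochastic linear quadratic differential games with regime switching}
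\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract:}
We study finite-horizon zero-sum stochastic linear quadratic (SLQ) games whose coefficients are bounded functions of time and of an irreducible finite Markov chain. Wu, Li and Zhang solved the associated coupled differential Riccati equations (CDREs) under a uniform convexity-concavity condition. We replace this sufficient condition by necessary and sufficient ones. If the chain has at least two states, or if the controls do not enter the diffusion, three properties are equivalent: the lower and upper values over strongly causal strategies are finite, at one initial pair, for every adapted square-integrable linear cost on the controls; the CDREs have a solution whose effective control weight has a bounded inverse and positive and negative semidefinite diagonal blocks; and the game is closed-loop solvable for all inhomogeneous terms. No convexity or concavity is assumed. An open-loop counterpart follows. The equivalence can fail for a single regime with controlled diffusion. For any number of regimes, we also characterize the existence of a solution with uniformly definite diagonal blocks.

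\section{Introduction}
\subsection{Basic notation and problem formulation}
Fix $T>0$. Let $W$ be a scalar Brownian motion and $\alpha$ an independent Markov chain on $\cS=\{1,\dots,L\}$, $L\ge1$, with bounded measurable generator $[\pi_{jk}(t)]$. They generate the augmented filtration $\mathbb F=\{\cF_t\}$. The chain is assumed irreducible, by which we mean
\begin{equation}\label{irr}
\PP(\alpha(t)=j\mid\alpha(s)=k)>0,\qquad 0\le s<t\le T,\quad j,k\in\cS.
\end{equation}
Every state has positive initial probability. Once an initial regime $i$ is prescribed, expectations and $L^2$ spaces refer to $\PP(\cdot\mid\alpha(0)=i)$.

Player $k$ chooses $u_k$ in the space $\cU_k=L^2_{\mathbb F}(0,T;\R^{m_k})$ of square-integrable progressively measurable processes. Put $m=m_1+m_2$ and $u=(u_1,u_2)\in\cU=\cU_1\times\cU_2$. The state takes values in $\R^n$ and solves
\begin{equation}\label{state}
dX=(AX+Bu+b)\,dt+(CX+Du+\sigma)\,dW,\qquad X(0)=x,\quad\alpha(0)=i.
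\end{equation}
Player 1 minimizes, and Player 2 maximizes,
\begin{equation}\label{cost}
\begin{aligned}
J(x,i;u)=\E\Big\{&\int_0^T\big[\la QX,X\ra+2\la SX,u\ra+\la Ru,u\ra+2\la q,X\ra+2\la\rho,u\ra\big]dt\\
&+\la G(\alpha(T))X(T)+2g,X(T)\ra\Big\}.
\end{aligned}
\end{equation}
The matrices are evaluated at $(t,\alpha(t))$. As in \cite{WLZ}, this game is called Problem (M-ZLQ). The standing assumptions of that paper are in force throughout:

\medskip\noindent\textbf{(A)} The coefficients $A,B,C,D,Q,S,R$ are bounded measurable functions on $[0,T]\times\cS$, and $Q,R,G$ are symmetric. Moreover, $b,\sigma,q\in L^2_{\mathbb F}(0,T;\R^n)$, $\rho\in\cU$ and $g\in L^2_{\cF_T}(\Omega;\R^n)$.

\medskip
The coefficients are fixed, whereas the \emph{data} $(x,i,b,\sigma,q,\rho,g)$ may vary. We write $J(u)$ when the data are understood, and $J^0$ when $b,\sigma,q,\rho,g$ vanish. For symmetric $P=(P(\cdot,1),\dots,P(\cdot,L))$, with all matrices evaluated at $(t,j)$ unless indicated, let
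\begin{align*}
\cM(t;P,j)&=PA+A^\top P+C^\top PC+Q+\textstyle\sum_k\pi_{jk}(t)P(t,k),\\
\cL(t;P,j)&=PB+C^\top PD+S^\top,\qquad
\cN(t;P,j)=R+D^\top PD=\begin{pmatrix}\cN_{11}&\cN_{12}\\ \cN_{21}&\cN_{22}\end{pmatrix}.
\end{align*}
The CDREs of the game are
\begin{equation}\label{CDRE}
\dot P(t,j)+\cM(t;P,j)-\cL(t;P,j)\cN(t;P,j)^{-1}\cL(t;P,j)^\top=0,\qquad P(T,j)=G(j),\quad j\in\cS.
\end{equation}
Solutions are absolutely continuous, and are defined on $[0,T]$ unless another interval is named. Conditions on $\cN$ are understood for a.e.\ $t$ and all $j$. A solution is \emph{nondegenerate} if $\cN^{-1}$ is bounded. It is \emph{strongly regular} if $\cN_{11}\ge\lambda I$ and $\cN_{22}\le-\lambda I$ for some $\lambda>0$.

Wu, Li and Zhang \cite[Theorem 5.1 and Corollary 5.1]{WLZ} obtained a strongly regular solution, and hence open-loop and closed-loop saddle points, from the following uniform convexity-concavity condition.

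\medskip\noindent\textbf{Condition (UCC).} For some $\lambda>0$, all $i\in\cS$ and all $u\in\cU$,
\begin{equation}\label{UCC}
J^0(0,i;u_1,0)\ge\lambda\,\E\int_0^T|u_1|^2dt,\qquad J^0(0,i;0,u_2)\le-\lambda\,\E\int_0^T|u_2|^2dt.
\end{equation}
The same requirement with $\lambda=0$ is \textbf{Condition (CC)}.

\medskip
Condition (UCC) leaves out solvable games of two kinds. In the first, a player can be kept in check only by the opponent's feedback, and even (CC) fails. In the second, (CC) holds without uniformity and the game is well posed because of the cross terms between the players. We look for an exact condition that covers both.

\subsection{Brief history and contributions of this paper}
For a class of deterministic games with definite control weights, Zhang \cite{Zhang} proved that finite open-loop lower and upper values imply an open-loop saddle point; Delfour \cite{Delfour} refined this result. In $H^\infty$ theory, the existence of an attenuating controller is a classical source of solutions to game Riccati equations \cite{BB}. For stochastic games, Mou and Yong \cite{MY} represented the criterion by an operator on the control space, and Sun and Yong \cite{SY} characterized closed-loop saddle points through a Riccati equation. With one player, uniform convexity is equivalent to strongly regular solvability; see Sun, Li and Yong \cite{SLY} and, for regime switching, Zhang, Li and Xiong \cite{ZLX}.

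Sun \cite{Sun} proved that (UCC) gives a strongly regular solution when $L=1$. He also showed that the converse is false and that Zhang's theorem fails for stochastic games. The existence theorem was carried over to regime switching in \cite{WLZ}. For $L=1$, Sun, Wang and Wen \cite{SWW} solved the Riccati equation under a weaker hypothesis, which retains uniform convexity for one player and requires uniform concavity only after that player has optimized. Aberkane and Dragan \cite{AD} gave necessary and sufficient conditions for mean-field games in terms of the uniform convexity or concavity of auxiliary criteria. Random coefficients are treated under additional structural conditions in \cite{ZX,TLX}.

Our contributions are as follows.

(i) Let $L\ge2$ or $D=0$. We prove that \eqref{CDRE} has a nondegenerate solution with $\cN_{11}\ge0$ and $\cN_{22}\le0$ if and only if the lower and upper values are finite for every $\rho$, the other data being fixed (Theorem \ref{thm-main}). A nonmeagre set of $\rho$ suffices. The hypothesis involves no convexity and no uniform estimate. The strategies defining the values may be nonlinear, path dependent, discontinuous and of arbitrary growth. In particular, finite open-loop values for every $\rho$ imply both open-loop and closed-loop solvability (Corollary \ref{cor-open}), which is a stochastic counterpart of Zhang's theorem.

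(ii) For every $L\ge1$, the conclusion of \cite[Theorem 5.1]{WLZ} holds if and only if \eqref{UCC} holds after the opponent's zero control is replaced by a suitable strategy (Theorem \ref{thm-strong}). The closest earlier criterion known to us is that of \cite{AD}. Ours admits regime switching and the nonlinear strategies just described.

(iii) The restriction in (i) cannot be dropped. Example \ref{ex-sharp} has one regime, controlled diffusion and an open-loop saddle point for every $\rho$, yet its Riccati solution blows up. The proof of (i) uses a switch of the chain as an event that controls acting through $dW$ cannot replicate.

The comparison with two one-player Riccati equations used in \cite{Sun,WLZ} is unavailable under our hypotheses, since those equations need not be solvable. We instead play one strategy against translates of the other, and deduce that the Hessian of $J$ is invertible. We do not treat solutions with singular $\cN$. These can occur when only one $\rho$ is considered, as the game $J\equiv0$ shows.

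Section \ref{sec-pre} introduces strategies and the basic identities. Sections \ref{sec-open} and \ref{sec-closed} determine when the game is solvable, given a nondegenerate solution. Section \ref{sec-CDRE} constructs that solution and proves the main results. Section \ref{sec-ex} contains examples.

\section{Preliminaries}\label{sec-pre}
For a process $v$, put $\|v\|_{s,t}^2=\E\int_s^t|v|^2dr$ and $\|v\|=\|v\|_{0,T}$. The symbols $\|\cdot\|$ and $\la\cdot,\cdot\ra$ also serve for other Hilbert spaces. Equalities of processes hold $dt\otimes d\PP$-a.e. The constant $K$ may change from line to line.

The next definition adapts the idea of strong causality from feedback theory; see Willems \cite{Willems}.

\begin{definition}
Let $\{k,l\}=\{1,2\}$ and $\varepsilon,\delta>0$. A map $\phi:\cU_l\to\cU_k$ is \emph{of type} $(\varepsilon,\delta)$ if
\[
\|\phi[v]-\phi[v']\|_{0,t}\le\varepsilon\|v-v'\|_{s,t}
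\]
whenever $0\le s\le t\le T$, $t-s\le\delta$ and $v=v'$ on $[0,s]$. It is a \emph{(strongly causal) strategy} of Player $k$ if, for every $\varepsilon>0$, it is of type $(\varepsilon,\delta)$ for some $\delta>0$.
\end{definition}

Taking $t=s$ shows that these maps are nonanticipative. Constant maps are strategies. So is every map with a delay $h>0$, meaning that inputs equal on $[0,s]$ give outputs equal on $[0,(s+h)\wedge T]$. A progressively measurable feedback $u_k(t)=F(t,\omega,X)$ also defines a strategy through \eqref{state}, provided that
\[
F(\cdot,\cdot,0)\in\cU_k,\qquad |F(t,\omega,X)-F(t,\omega,X')|\le c(t)\sup_{r\le t}|X(r)-X'(r)|,\quad c\in L^2(0,T).
\]
Indeed, the usual SDE estimate gives the required inequality with the factor $K(\int_s^tc^2dr)^{1/2}$.

\begin{lemma}\label{lem-play}
Suppose one of $\phi_1:\cU_2\to\cU_1$ and $\phi_2:\cU_1\to\cU_2$ is a strategy and the other is of some type. Then the system $u_1=\phi_1[u_2]$, $u_2=\phi_2[u_1]$ has a unique solution on each interval $[0,t]$. The solution on $[0,T]$ is called the outcome of $(\phi_1,\phi_2)$.
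\end{lemma}
\begin{proof}
The map $\phi_2\circ\phi_1$ is of type $(1/2,\delta)$ for some $\delta$. Given a fixed point on $[0,s]$, it is a contraction of the complete space of extensions of that fixed point to $[0,t]$, provided $t-s\le\delta$. Finitely many steps from $s=0$ give the result.
\end{proof}

The \emph{lower and upper values} are
\[
V^-=\sup_{\phi_2}\inf_{u_1}J(u_1,\phi_2[u_1]),\qquad V^+=\inf_{\phi_1}\sup_{u_2}J(\phi_1[u_2],u_2),
\]
where $\phi_k$ runs over the strategies of Player $k$. Restricting to constant strategies gives the \emph{open-loop values} $V_o^\pm$. By Lemma \ref{lem-play},
\begin{equation}\label{order}
V_o^-\le V^-\le V^+\le V_o^+.
\end{equation}

We next describe the quadratic part of $J$, as in \cite{MY}. A \emph{homogeneous state} is a solution of the SDE in \eqref{state} with $b=\sigma=0$. Let $X,X'$ be homogeneous states on $[t,T]$ with controls $u,u'$ and initial values $\xi,\xi'\in L^2_{\cF_t}(\Omega;\R^n)$. Set
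\begin{align*}
\ell&=\la QX,X'\ra+\la SX,u'\ra+\la u,SX'\ra+\la Ru,u'\ra,\\
\fa_t(\xi,u;\xi',u')&=\E\Big[\int_t^T\ell\,dr+\la G(\alpha(T))X(T),X'(T)\ra\Big].
\end{align*}
With $K$ independent of $t$, standard estimates give
\begin{equation}\label{est}
\begin{gathered}
\E\sup_{t\le r\le t'}|X(r)|^2\le K\big(\|\xi\|^2+\|u\|_{t,t'}^2\big),\qquad t\le t'\le T,\\
|\fa_t(\xi,u;\xi',u')|\le K(\|\xi\|+\|u\|)(\|\xi'\|+\|u'\|).
\end{gathered}
\end{equation}
For a given initial regime, define the bounded self-adjoint operator $\cH$ on $\cU$ by $\la\cH u,u'\ra=\fa_0(0,u;0,u')$. Then
\begin{equation}\label{Hilbert}
J(u)=\la\cH u,u\ra+2\la f,u\ra+J(0),\qquad f=\rho+f_0,
\end{equation}
where $f_0\in\cU$ does not depend on $\rho$. Let $\cU[t]$ consist of the controls that vanish on $[0,t]$, and define $\cH_t$ on $\cU[t]$ by $\cH_tu=\one_{[t,T]}\cH u$. Thus $\la\cH_tu,u'\ra=\fa_t(0,u;0,u')$. Put
\[
\gamma(t)=\inf\{\|\cH_tu\|:u\in\cU[t],\ \|u\|=1\},\qquad\gamma(T)=\infty.
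\]
Since $\cH_t$ is self-adjoint, it is invertible exactly when $\gamma(t)>0$, and then $\|\cH_t^{-1}\|=1/\gamma(t)$.

If $X,X'$ are homogeneous states on $[s,t]$ and the symmetric matrices $\Pi(\cdot,j)$ are Lipschitz there, It\^o's formula gives
\begin{equation}\label{Ito}
\begin{aligned}
&\E\Big[\int_s^t\ell\,dr+\la\Pi(r,\alpha(r))X(r),X'(r)\ra\Big|_{r=s}^{r=t}\Big]\\
&\qquad=\E\int_s^t\big[\la(\dot\Pi+\cM)X,X'\ra+\la\cL u,X'\ra+\la X,\cL u'\ra+\la\cN u,u'\ra\big]dr,
\end{aligned}
\end{equation}
where $\cM,\cL,\cN$ are evaluated at $(r;\Pi,\alpha(r))$.

\begin{lemma}\label{lem-square}
\begin{description}
\item[(i)] A strongly regular solution of \eqref{CDRE} is nondegenerate. On any interval $[t,T]$ there is at most one nondegenerate solution.
\item[(ii)] Let $P$ be a nondegenerate solution on $[t,T]$ and $\Theta=-\cN^{-1}\cL^\top$. Then
\begin{equation}\label{bilinear}
\fa_t(\xi,u;\xi',u')=\E\la P(t,\alpha(t))\xi,\xi'\ra+\E\int_t^T\la\cN(u-\Theta X),u'-\Theta X'\ra dr.
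\end{equation}
\item[(iii)] If $t=0$ in (ii), then for any data there are $\nu\in\cU$ and $V\in\R$, given by \eqref{nu} below, such that
\begin{equation}\label{square}
J(u)=V+\E\int_0^T\la\cN v,v\ra dr,\qquad v=u-\Theta X-\nu,
\end{equation}
where $X$ solves \eqref{state}. The map $u\mapsto v$ is an affine homeomorphism of $\cU$.
\end{description}
\end{lemma}
\begin{proof}
The first assertion in (i) follows from $\la\cN e,(e_1,-e_2)\ra=\la\cN_{11}e_1,e_1\ra-\la\cN_{22}e_2,e_2\ra$. The second follows from Gronwall's inequality, because
\begin{equation}\label{resolvent}
\cN(P)^{-1}-\cN(P')^{-1}=\cN(P)^{-1}D^\top(P'-P)D\,\cN(P')^{-1}.
\end{equation}
For (ii), take $\Pi=P$ in \eqref{Ito} and use $\dot P+\cM=\Theta^\top\cN\Theta$ and $\cL=-\Theta^\top\cN$.

For (iii), note that $\Theta$ is bounded. Hence the linear backward SDE
\[
\begin{aligned}
d\eta&=-\big[(A+B\Theta)^\top\eta+(C+D\Theta)^\top(\zeta+P\sigma)+\Theta^\top\rho+Pb+q\big]dt+\zeta\,dW+dM,\\
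\eta(T)&=g,
\end{aligned}
\]
has a square-integrable solution, with $M$ a martingale orthogonal to $W$. Put
\begin{equation}\label{nu}
\begin{aligned}
\nu&=-\cN^{-1}\big[B^\top\eta+D^\top(\zeta+P\sigma)+\rho\big],\\
V&=\E\Big\{\la P(0,i)x+2\eta(0),x\ra+\int_0^T\big[\la P\sigma+2\zeta,\sigma\ra+2\la\eta,b\ra-\la\cN\nu,\nu\ra\big]dt\Big\}.
\end{aligned}
\end{equation}
It\^o's formula for $\la PX+2\eta,X\ra$ gives \eqref{square}. Finally, $u$ is recovered from $v$ by solving \eqref{state} with $u=\Theta X+\nu+v$.
\end{proof}

\section{Open-loop solvability}\label{sec-open}
\begin{definition}
A control $u^*\in\cU$ is an \emph{open-loop saddle point} for given data if $J(u_1^*,u_2)\le J(u^*)\le J(u_1,u_2^*)$ for all $u\in\cU$.
\end{definition}

\begin{theorem}\label{thm-open}
Suppose \eqref{CDRE} has a nondegenerate solution. For any given data, the following are equivalent:
\begin{description}
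\item[(i)] $V_o^-$ and $V_o^+$ are finite;
\item[(ii)] the inequalities of (CC) hold for the given initial regime $i$;
\item[(iii)] there is a unique open-loop saddle point.
\end{description}
The saddle point is then the control generated by the feedback $u^*=\Theta X^*+\nu$.
\end{theorem}
\begin{proof}
If $V_o^+<\infty$, then $J(u_1,\cdot)$ is bounded above for some $u_1$, so its quadratic part $J^0(0,i;0,\cdot)$ is nonpositive. The same reasoning applies to $V_o^-$. Thus (i) implies (ii).

Let $u^*$ correspond to $v=0$. By \eqref{square} and \eqref{bilinear}, $J(u^*+w)=V+J^0(0,i;w)$ for all $w\in\cU$. Under (ii), $u^*$ is therefore a saddle point. Every saddle point is a critical point of $J$, which by \eqref{square} forces $\cN v=0$ and hence $v=0$. This gives (iii), and (iii) clearly implies (i).
\end{proof}

\section{Closed-loop solvability}\label{sec-closed}
\begin{definition}
Problem (M-ZLQ) is \emph{closed-loop solvable} if there are $\widehat\Theta_k(\cdot,j)\in L^2(0,T;\R^{m_k\times n})$ and $\widehat\nu_k\in\cU_k$ with the following property. For every $(x,i)$, the strategies $\phi_k$ defined by $u_k=\widehat\Theta_kX+\widehat\nu_k$ and their outcome $\bar u$ satisfy
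\[
J(\phi_1[u_2],u_2)\le J(\bar u)\le J(u_1,\phi_2[u_1]),\qquad u\in\cU.
\]
\end{definition}

This is the notion used in \cite{WLZ}. It implies $V^-=V^+=J(\bar u)$. For given data and $\lambda\ge0$, consider the following condition.

\medskip\noindent\textbf{Condition (G$_\lambda$).} There are strategies $\phi_1,\phi_2$ and a number $\mu$ such that
\begin{equation}\label{G}
J(u_1,\phi_2[u_1])\ge\lambda\|u_1\|^2-\mu,\qquad J(\phi_1[u_2],u_2)\le\mu-\lambda\|u_2\|^2,\qquad u\in\cU.
\end{equation}

By \eqref{order}, (G$_0$) says exactly that $V^-$ and $V^+$ are finite. Condition (UCC) is the case where $\lambda>0$ and $\phi_1,\phi_2,\mu,x,b,\sigma,q,\rho,g$ all vanish, imposed for each $i$.

\begin{theorem}\label{thm-closed}
Suppose \eqref{CDRE} has a nondegenerate solution $P$.
\begin{description}
\item[(i)] If (G$_\lambda$) holds for some data and some $\lambda\ge0$, then $\cN_{11}\ge\lambda I$ and $\cN_{22}\le-\lambda I$.
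\item[(ii)] If $\cN_{11}\ge0$ and $\cN_{22}\le0$, then for all $(b,\sigma,q,\rho,g)$ the game is closed-loop solvable, with $(\widehat\Theta,\widehat\nu)=(\Theta,\nu)$ and $V^\pm=V$.
\item[(iii)] If $P$ is strongly regular, there is $\lambda>0$ such that (G$_\lambda$) holds for all data. One can take $\mu=0$ when $x,b,\sigma,q,\rho,g$ vanish.
\end{description}
\end{theorem}
\begin{proof}
Let $\phi_1$ be the strategy $u_1=\Theta_1X+\nu_1$. Then $v_1=0$ in \eqref{square}, so
\[
J(\phi_1[u_2],u_2)=V+\E\int_0^T\la\cN_{22}v_2,v_2\ra dr.
\]
This identity and its counterpart for Player 2 prove (ii). They also prove (iii), because $\|u\|^2\le K\|v\|^2+2\|u^*\|^2$, where $u^*$ corresponds to $v=0$ and $K$ does not depend on the data.

For (i), let $\phi_1,\phi_2$ be as in \eqref{G}. We must exclude the possibility that a profitable deviation is punished later, and we do so by backward induction on the inertia of $\cN$. Choose $\kappa>0$ such that the eigenvalues of $\cN$ have modulus in $[\kappa,1/\kappa]$. Call $t$ \emph{balanced} if $\cN$ has exactly $m_1$ positive eigenvalues on $[t,T]$, almost everywhere and in every regime. The time $T$ is balanced.

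\emph{Step 1.} If $t$ is balanced, there is a bounded measurable $F:[t,T]\times\cS\to\R^{m_2\times m_1}$ such that
\begin{equation}\label{F}
\la\cN(e,Fe),(e,Fe)\ra\ge0,\qquad e\in\R^{m_1}.
\end{equation}
To see this, consider the compact set of symmetric matrices $N$ with $m_1$ eigenvalues in $[\kappa,1/\kappa]$ and $m_2$ in $[-1/\kappa,-\kappa]$. For each such $N$ there is $U\in\R^{m\times m_1}$ with $U^\top NU>0$. Let $U_1,U_2$ be its upper and lower blocks. After a small perturbation $U_1$ is invertible, and $F=U_2U_1^{-1}$ works on a neighbourhood of $N$. A finite cover gives a measurable $F$ with finitely many values.

\emph{Step 2.} We claim that for each $c>0$ there is $\delta>0$ such that, for every balanced $t>0$,
\begin{equation}\label{window}
\cN_{11}\ge(\lambda-c)I,\qquad\cN_{22}\le(c-\lambda)I\qquad\text{on }[s,t],\quad s=(t-\delta)^+.
\end{equation}
By symmetry it suffices to treat $\cN_{22}$. Let $\phi_1$ be of type $(\varepsilon,\delta)$ with $\varepsilon,\delta\le1$, and let $w\in\cU_2$ be a unit vector supported in $[s,t]$. For $a\ge0$, let Player 2 respond to $u_1$ by
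\[
u_2=aw\ \text{ on }[0,t],\qquad u_2=\Theta_2X+\nu_2+F(u_1-\Theta_1X-\nu_1)\ \text{ on }(t,T].
\]
This response is a continuous affine nonanticipative map of $u_1$, so it is of some type. Let $u^a$ be its outcome against $\phi_1$, and let $X^a,v^a$ be the corresponding processes in \eqref{square}. On $(t,T]$ we have $v_2^a=Fv_1^a$. Hence \eqref{G}, \eqref{square} and \eqref{F} give
\begin{equation}\label{deviate}
\mu-\lambda a^2\ge J(u^a)\ge V+\E\int_0^t\la\cN v^a,v^a\ra dr.
\end{equation}
Moreover, $u^a=u^0$ on $[0,s]$ and $\|u_1^a-u_1^0\|_{0,t}\le\varepsilon a$. By \eqref{est}, $\|X^a-X^0\|_{0,t}\le K\sqrt\delta\,a$. Therefore
\[
\|v^a-v^0-a(0,w)\|_{0,t}\le(\varepsilon+K\sqrt\delta)a.
\]
Divide \eqref{deviate} by $a^2$ and let $a\to\infty$. We obtain
\[
\E\int_s^t\la\cN_{22}w,w\ra dr\le-\lambda+K(\varepsilon+\sqrt\delta),
\]
where $K$ is independent of $t,w,F,\varepsilon,\delta$. Choose $\varepsilon$ and then $\delta$ so that the last term is at most $c$. Now take $w(r)$ proportional to $e\one_\Gamma(r)\one_{\{\alpha(r)=j\}}$, with $\Gamma\subset[s,t]$ measurable and $e$ in a countable dense subset of $\R^{m_2}$. Since $\PP(\alpha(r)=j)>0$ for $r>0$, the claim follows.

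\emph{Step 3.} Apply \eqref{window} with $c=\kappa/2$. If $\cN$ had more than $m_1$ positive eigenvalues at a point where \eqref{window} holds, its positive spectral subspace would contain a unit vector $(0,e)$. This would give $\la\cN_{22}e,e\ra\ge\kappa$, a contradiction. Likewise, $\cN$ has at most $m_2$ negative eigenvalues there. As $\cN$ is invertible, $(t-\delta)^+$ is balanced. After finitely many steps we find that every time is balanced. Thus \eqref{window} holds on $[0,T]$ for every $c>0$, which proves (i).
\end{proof}

\section{The solvability of CDREs}\label{sec-CDRE}
In this section no solution of \eqref{CDRE} is given in advance. We fix an initial regime, which determines $\cH$ and $\gamma$. The first proposition reduces existence to a lower bound on $\gamma$.

\begin{proposition}\label{prop-cont}
If $\gamma_*=\inf_t\gamma(t)>0$, then \eqref{CDRE} has a nondegenerate solution.
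\end{proposition}
\begin{proof}
Let $P$ be a nondegenerate solution on $[t,T]$, where $0<t\le T$; for $t=T$ this just means $P(T,\cdot)=G$. We extend $P$ to the left by a step of fixed length. All constants below depend only on $\gamma_*$, the dimensions, $T$ and the bounds on the coefficients and the generator.

\emph{Step 1: a bound on $P(t,\cdot)$.} Let $u\in\cU[t]$ be generated by the feedback $u=\Theta X$ in the homogeneous equation with $X(t)=\xi$. By \eqref{bilinear},
\begin{equation}\label{tail}
\fa_t(\xi,u;\xi',u')=\E\la P(t,\alpha(t))\xi,\xi'\ra\qquad\text{for all }\xi',u'.
\end{equation}
With $\xi'=0$ this reads $\la\cH_tu,u'\ra=-\fa_t(\xi,0;0,u')$, so $\gamma_*\|u\|\le K\|\xi\|$. With $(\xi',u')=(\xi,0)$ it then gives $|\E\la P(t,\alpha(t))\xi,\xi\ra|\le K\|\xi\|^2$. Taking $\xi=e\one_{\{\alpha(t)=j\}}$, $e\in\R^n$, we conclude that $|P(t,j)|\le K$ for all $j$.

\emph{Step 2: invertibility to the left of $t$.} Put $\Pi(r,j)\equiv P(t,j)$. Let $0\le s<t$ and let $v\in\cU$ be supported in $[s,t]$. Define $w=v$ on $[0,t]$ and $w=\Theta X$ on $(t,T]$, where $X$ is the resulting homogeneous state with $X(s)=0$. Let $u'\in\cU[s]$ have homogeneous state $X'$ with $X'(s)=0$. By \eqref{tail},
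\[
\la\cH_sw,u'\ra=\E\Big[\int_s^t\ell\,dr+\la\Pi(t,\alpha(t))X(t),X'(t)\ra\Big].
\]
By \eqref{est}, $\|X\|_{s,t}\le K\sqrt{t-s}\,\|v\|$ and $\|X'\|_{s,t}\le K\sqrt{t-s}\,\|u'\|$. Thus \eqref{Ito} and Step 1 yield
\[
\big|\la\cH_sw,u'\ra-\la\cN(\cdot;\Pi,\alpha)v,u'\ra\big|\le K\sqrt{t-s}\,\|v\|\|u'\|.
\]
Also $\|\cH_sw\|\ge\gamma_*\|w\|\ge\gamma_*\|v\|$. Choose $h>0$ with $K\sqrt h\le\gamma_*/2$ and take $s=(t-h)^+$. Then $\|\cN(\cdot;\Pi,\alpha)v\|\ge\gamma_*\|v\|/2$. Testing with $v(r)=e\one_\Gamma(r)\one_{\{\alpha(r)=j\}}$ as before, we obtain
\[
|\cN(r;\Pi,j)e|\ge\tfrac12\gamma_*|e|\qquad\text{for a.e. }r\in[s,t],\text{ all }j\in\cS\text{ and all }e\in\R^m.
\]

\emph{Step 3: extension.} The last inequality persists, with $\gamma_*/4$ in place of $\gamma_*/2$, on a ball about $\Pi$ whose radius is independent of $t$. By Step 1 and \eqref{resolvent}, the vector field of \eqref{CDRE} is bounded and Lipschitz on this ball for a.e.\ $r\in[s,t]$, with constants independent of $t$. Picard iteration therefore extends $P$ as a nondegenerate solution to $[(t-h')^+,T]$, where $h'>0$ is independent of $t$. Starting at $T$, we reach $0$ in finitely many steps.
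\end{proof}

To estimate $\gamma$, we use controls $w$ for which $\cH w$ vanishes on a final interval. They are obtained as follows. Suppose $s<t$ and $\gamma(t)>0$, and put $\beta(t)=1+\|\cH\|/\gamma(t)$. For $u\in\cU[s]$, the control $w=u-\cH_t^{-1}(\one_{[t,T]}\cH u)$ belongs to $\cU[s]$ and satisfies
\begin{equation}\label{correct}
\begin{gathered}
\cH w=0\text{ on }[t,T],\qquad\|u-w\|\le\|\cH_su\|/\gamma(t),\\
\|\cH_sw\|\le\beta(t)\|\cH_su\|,\qquad\|w\|\le\beta(t)\|w\|_{s,t}.
\end{gathered}
\end{equation}
The last inequality holds because $\cH_t(\one_{[t,T]}w)=-\one_{[t,T]}\cH(\one_{[s,t]}w)$. When $t=T$, we simply have $w=u$.

The next estimate uses the regularity of the strategies on one short interval only. This is why they need no growth condition.

\begin{proposition}\label{prop-shift}
Let (G$_\lambda$) hold with $\lambda\ge0$. Let $\bar u$ be the outcome of $(\phi_1,\phi_2)$, and let both strategies be of type $(1/2,\delta)$. If $0<t-s\le\delta$, $w\in\cU[s]$ and $\cH w=0$ on $[t,T]$, then
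\begin{equation}\label{shift}
\tfrac29\lambda\|w\|_{s,t}^2\le2\mu+\lambda\|\bar u\|^2+2\la\bar u,\cH w\ra+2\la f,w\ra+3\|\cH w\|_{s,t}\|w\|_{s,t}.
\end{equation}
\end{proposition}
\begin{proof}
The map $\phi_2[\,\cdot+w_1]-w_2$ is a strategy. Its outcome $u$ against $\phi_1$ satisfies
\[
u_1=\phi_1[u_2],\qquad u_2+w_2=\phi_2[u_1+w_1].
\]
Put $y=u-\bar u$ and $z=u+w-\bar u$. Both vanish on $[0,s]$, by the uniqueness in Lemma \ref{lem-play}. Consequently,
\[
\|y_1\|_{s,t}\le\tfrac12\|y_2\|_{s,t},\qquad\|z_2\|_{s,t}\le\tfrac12\|z_1\|_{s,t}.
\]
Let $a=\|(z_1,y_2)\|_{s,t}$, so that $\|(y_1,z_2)\|_{s,t}\le a/2$. From $w=(z_1,-y_2)+(-y_1,z_2)$ and $y+z=(z_1,y_2)+(y_1,z_2)$ we get
\[
\tfrac12a\le\|w\|_{s,t}\le\tfrac32a,\qquad\|y+z\|_{s,t}\le\tfrac32a\le3\|w\|_{s,t}.
\]
Apply the first inequality of \eqref{G} to $u+w$ and the second to $u$. This gives
\[
J(u+w)-J(u)\ge\lambda\|\bar u+(z_1,y_2)\|^2-2\mu\ge\tfrac12\lambda a^2-\lambda\|\bar u\|^2-2\mu.
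\]
On the other hand, by \eqref{Hilbert},
\[
J(u+w)-J(u)=2\la\bar u,\cH w\ra+2\la f,w\ra+\la\cH w,y+z\ra.
\]
Only $[s,t]$ contributes to the last inner product, since $y+z=0$ before $s$ and $\cH w=0$ after $t$. Combining these estimates proves \eqref{shift}.
\end{proof}

When $\lambda=0$, the term $\la\bar u,\cH w\ra$ must also be controlled. This requires $\cH w$ to be small before time $s$, and here the switching enters.

\begin{proposition}\label{prop-switch}
Suppose $L\ge2$ or $D=0$. Let $0\le s<t\le T$, and let $w\in\cU[s]$ be a unit vector with $\cH w=0$ on $[t,T]$. For every $\varepsilon>0$ there is a unit vector $w'\in\cU[s]$ such that
\[
\cH w'=0\text{ on }[t,T],\qquad\|\cH w'\|\le\|\cH_sw\|+\varepsilon.
\]
In particular, $\gamma(0)\le\gamma(s)$ for all $s$.
\end{proposition}
\begin{proof}
The last assertion is the case $t=T$. If $s=0$ we take $w'=w$, so assume $s>0$.

\emph{Step 1: separating the past from the future.} Let $\mathcal E_j$ be the space of scalar $\theta\in L^2_{\cF_s}$ that vanish outside $\{\alpha(s)=j\}$. Let $\mathcal V_j$ be the space of square-integrable controls on $[s,T]$ that are progressively measurable functionals of $(W(r)-W(s),\alpha(r))_{r\ge s}$, under the law $\PP(\cdot\mid\alpha(s)=j)$. The form $\fa_s(0,\cdot\,;0,\cdot)$, computed under this law, defines an operator $\cH^j$ on $\mathcal V_j$.

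Given $\alpha(s)=j$, this future noise is independent of $\cF_s$, and together with $\cF_s$ it generates the filtration after $s$. Also, multiplying a control in $\cU[s]$ by an $\cF_s$-measurable scalar multiplies its homogeneous state, started from zero, by that scalar. Hence
\[
\cU[s]=\bigoplus_j\mathcal E_j\otimes\mathcal V_j,\qquad\cH_s(\theta v)=\theta\,\cH^jv\quad(\theta\in\mathcal E_j,\ v\in\mathcal V_j).
\]
Expand $w=\sum_{j,k}\theta_{jk}v_{jk}$, where $(\theta_{jk})_k$ is an orthonormal basis of $\mathcal E_j$. Then
\[
\sum\|v_{jk}\|^2=1,\qquad\sum\|\cH^jv_{jk}\|^2=\|\cH_sw\|^2,\qquad\sum\|\cH^jv_{jk}\|_{t,T}^2=0.
\]
Normalizing a suitable component gives a regime $j$ and a unit vector $v\in\mathcal V_j$ with $\|\cH^jv\|\le\|\cH_sw\|$ and $\cH^jv=0$ on $[t,T]$. For any unit vector $\theta\in\mathcal E_j$, the control $w'=\theta v$ therefore satisfies
\[
\|w'\|=1,\qquad\cH w'=0\text{ on }[t,T],\qquad\|\cH w'\|_{s,T}\le\|\cH_sw\|.
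\]
It remains to choose $\theta$ so that $\|\cH w'\|_{0,s}\le\varepsilon$.

Let $u\in\cU$ vanish on $[s,T]$, and let $X$ be its homogeneous state with $X(0)=0$. For $r\ge s$ we have $X(r)=\Phi(r)X(s)$, where the fundamental matrix $\Phi$ depends only on the future noise. Conditioning on $\cF_s$ gives
\[
\la\cH w',u\ra=\fa_s(0,\theta v;X(s),0)=\la y,\E[\theta X(s)]\ra
\]
for a deterministic vector $y\in\R^n$ independent of $\theta$ and $u$. It thus suffices to find, for each $h\in(0,s)$, a unit vector $\theta\in\mathcal E_j$ such that
\begin{equation}\label{decor}
|\E[\theta X(s)]|\le K\sqrt h\,\|u\|
\end{equation}
for all such $u$, with $K$ independent of $h$.

\emph{Step 2: the choice of $\theta$.} Write
\begin{equation}\label{split}
X(s)=X(s-h)+\int_{s-h}^s(AX+Bu)\,dr+\int_{s-h}^s(CX+Du)\,dW.
\end{equation}
The second term has $L^2$ norm at most $K\sqrt h\,\|u\|$.

Suppose $L\ge2$. By \eqref{irr}, the event $\Gamma=\{\alpha(s-h)\ne j,\ \alpha(s)=j\}$ has positive probability. Take $\theta=\PP(\Gamma)^{-1/2}\one_\Gamma$. The jump rates are bounded, so $p=\PP(\Gamma\mid\cF_{s-h})\le Kh$, and
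\[
\big\|\E[\theta\mid\cF_{s-h}]\big\|^2=\frac{\E p^2}{\E p}\le Kh.
\]
Thus the first term of \eqref{split} contributes at most $K\sqrt h\,\|u\|$ to \eqref{decor}. The third contributes zero, because $\theta$ is a function of the chain and $W$ remains a Brownian motion when the whole path of the chain is added to $\cF_0$.

If $L=1$ and $D=0$, take $\theta=\operatorname{sgn}(W(s)-W(s-h))$. The first term of \eqref{split} then contributes zero, and the third has $L^2$ norm at most $K\sqrt h\,\|u\|$. This proves \eqref{decor} in both cases.
\end{proof}

We can now prove the main theorem. Recall that a set is meagre if it is a countable union of nowhere dense sets, and that $\cU$ is not meagre in itself.

\begin{theorem}\label{thm-main}
Let (A) and \eqref{irr} hold, and suppose $L\ge2$ or $D=0$. The following are equivalent:
\begin{description}
\item[(i)] For some $(x,i,b,\sigma,q,g)$, the set of $\rho\in\cU$ for which $V^-$ and $V^+$ are both finite is not meagre.
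\item[(ii)] The CDREs \eqref{CDRE} have a nondegenerate solution with $\cN_{11}\ge0$ and $\cN_{22}\le0$.
\item[(iii)] Problem (M-ZLQ) is closed-loop solvable for every $(b,\sigma,q,\rho,g)$.
\item[(iv)] For all data, $V^-$ and $V^+$ are finite and equal.
\end{description}
In this case the solution in (ii) is unique, $(\Theta,\nu)$ is a closed-loop saddle point, and the value is given by \eqref{nu}.
\end{theorem}
\begin{proof}
Theorem \ref{thm-closed}(ii) and Lemma \ref{lem-square} show that (ii) implies (iii) and the final assertions. The implications (iii)$\Rightarrow$(iv)$\Rightarrow$(i) are immediate.

Assume (i), and suppose for a contradiction that $\gamma(0)=0$. Since $\gamma(T)=\infty$, the uniform partition of $[0,T]$ into $k$ intervals has consecutive points $s_k<t_k$ with $\gamma(s_k)=0<\gamma(t_k)$. Apply \eqref{correct} to unit vectors $u\in\cU[s_k]$ with $\|\cH_{s_k}u\|\to0$, and normalize. This produces unit vectors $w\in\cU[s_k]$ with $\cH w=0$ on $[t_k,T]$ and $\|\cH_{s_k}w\|$ arbitrarily small. By Proposition \ref{prop-switch} and scaling, there are $w^k\in\cU[s_k]$ such that
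\[
\cH w^k=0\text{ on }[t_k,T],\qquad\|w^k\|=k,\qquad\|\cH w^k\|\le1/k.
\]
This sequence does not depend on $\rho$.

Let $\rho$ be such that $V^-$ and $V^+$ are finite. Then (G$_0$) holds, with $\mu$, $\bar u$ and $\delta$ depending on $\rho$. Once $T/k\le\delta$, Proposition \ref{prop-shift} applies to $\pm w^k$ and gives
\[
2|\la\rho+f_0,w^k\ra|\le2\mu+2\|\bar u\|+3.
\]
Hence $\rho+f_0$ belongs to
\[
\mathcal Z=\Big\{z\in\cU:\sup_k|\la z,w^k\ra|<\infty\Big\}.
\]
Since $\|w^k\|\to\infty$, the Banach--Steinhaus theorem shows that $\mathcal Z$ is meagre. So is $\mathcal Z-f_0$, contrary to (i).

Thus $\gamma(0)>0$. Proposition \ref{prop-switch} gives $\inf_t\gamma(t)>0$, and Proposition \ref{prop-cont} gives a nondegenerate solution. The sign conditions follow from Theorem \ref{thm-closed}(i) with $\lambda=0$.
\end{proof}

For strongly regular solutions, one choice of data is enough, and no restriction on $L$ or $D$ is needed.

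\begin{theorem}\label{thm-strong}
Let (A) and \eqref{irr} hold. The CDREs \eqref{CDRE} have a strongly regular solution if and only if (G$_\lambda$) holds for some $\lambda>0$ and some data. For any such $\lambda$, the solution satisfies $\cN_{11}\ge\lambda I$ and $\cN_{22}\le-\lambda I$.
\end{theorem}
\begin{proof}
Necessity is Theorem \ref{thm-closed}(iii). For sufficiency, let $\delta,s,t,w$ be as in Proposition \ref{prop-shift}. Replace $w$ by $aw$ in \eqref{shift}, divide by $a^2$ and let $a\to\infty$. This gives
\[
\|w\|_{s,t}\le\frac{27}{2\lambda}\|\cH_sw\|.
\]
If $\gamma(t)>0$, apply this inequality to the control $w$ in \eqref{correct} and use $\|u\|\le\|u-w\|+\|w\|$. We obtain
\[
\frac1{\gamma(s)}\le\frac1{\gamma(t)}+\frac{27}{2\lambda}\beta(t)^2,\qquad(t-\delta)^+\le s<t.
\]
Finitely many applications, starting from $t=T$, show that $\inf_s\gamma(s)>0$. Proposition \ref{prop-cont} and Theorem \ref{thm-closed}(i) finish the proof.
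\end{proof}

\begin{remark}
The choice $\phi_1=0$, $\phi_2=0$ recovers \cite[Theorem 5.1]{WLZ}. Theorem \ref{thm-strong} uses \eqref{irr} only through $\PP(\alpha(t)=j)>0$, when passing from expectations to statements about regime $j$. If (G$_\lambda$) is assumed for every initial regime, as in (UCC), one may start from $i=j$ at those places. Irreducibility is then unnecessary.
\end{remark}

\begin{corollary}\label{cor-open}
Let (A) and \eqref{irr} hold, and suppose $L\ge2$ or $D=0$. The following are equivalent:
\begin{description}
\item[(i)] For some $(x,i,b,\sigma,q,g)$, the set of $\rho\in\cU$ for which $V_o^-$ and $V_o^+$ are both finite is not meagre.
\item[(ii)] Condition (CC) holds and \eqref{CDRE} has a nondegenerate solution.
\item[(iii)] For all data there is a unique open-loop saddle point.
\end{description}
In this case the game is also closed-loop solvable, and the open-loop saddle point is $u^*=\Theta X^*+\nu$.
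\end{corollary}
\begin{proof}
Theorem \ref{thm-open} gives (ii)$\Rightarrow$(iii) and the formula for $u^*$, while (iii)$\Rightarrow$(i) is clear. Assume (i). By \eqref{order} and Theorem \ref{thm-main}, there is a nondegenerate solution and the game is closed-loop solvable. By Theorem \ref{thm-open}, the inequalities of (CC) hold for the given $i$.

To transfer them to any regime $j$, fix $\varepsilon\in(0,1]$ and consider an auxiliary game. Remove $u_2$ from the homogeneous state equation and use the criterion
\[
J^0(x,i;u_1,0)+\varepsilon\|u_1\|^2-\|u_2\|^2.
\]
At $(0,i)$ this game satisfies (G$_\varepsilon$) with zero strategies. By Theorem \ref{thm-strong}, its CDREs have a strongly regular solution, for which $\Theta_2=0$. Formula \eqref{bilinear} with initial regime $j$ now gives $J^0(0,j;u_1,0)+\varepsilon\|u_1\|^2\ge0$. Let $\varepsilon\downarrow0$. The argument for Player 2 is symmetric.
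\end{proof}

\begin{remark}
If $L\ge2$ or $D=0$, Propositions \ref{prop-cont} and \ref{prop-switch} show that invertibility of $\cH$ alone gives a nondegenerate solution, with no conclusion about signs. This applies when $\cH_{11}$ is uniformly positive and $\cH_{22}-\cH_{21}\cH_{11}^{-1}\cH_{12}$ is uniformly negative, which is the hypothesis used in \cite{SWW} for $L=1$.
\end{remark}

\section{Examples}\label{sec-ex}
In all three examples $b,\sigma,q,g$ vanish. The first two illustrate the two kinds of game that (UCC) leaves out.

\begin{example}
Let $n=m_1=m_2=1$, $dX=(u_1+u_2)\,dt$ and
\[
J^0=\E\int_0^T\big[(u_1-c(\alpha)X)^2-(u_2-c(\alpha)X)^2\big]dt,\qquad\min_jc(j)>1/T.
\]
Then $P=0$ is a strongly regular solution, so (G$_\lambda$) holds for some $\lambda>0$ and the game is closed-loop solvable for every $\rho$. However,
\[
J^0(0,i;1,0)=-J^0(0,i;0,1)=\E\int_0^T\big(1-2t\,c(\alpha(t))\big)dt<0.
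\]
Both inequalities of (CC) fail, and hence so do the hypotheses of \cite{Sun,SWW,WLZ}.
\end{example}

\begin{example}
Here finiteness can be checked without solving any differential equation. Let $L\ge2$ and $m_1=m_2$. The players control two copies of one system,
\[
dX_k=(A_0X_k+B_0u_k)\,dt+(C_0X_k+D_0u_k)\,dW,\qquad k=1,2,
\]
with criterion
\[
J^0=\E\Big\{2\int_0^T\big[\la u_1,u_2\ra+\la Q_0X_1,X_2\ra\big]dt+\la G_1X_1(T),X_1(T)\ra-\la G_2X_2(T),X_2(T)\ra\Big\}.
\]
The coefficients are arbitrary bounded functions of time and regime, subject to $Q_0,G_1,G_2\ge0$. Then $\cH_{11}\ge0$, $\cH_{22}\le0$ and $\cH_{12}=\cH_{21}\ge I$. For any $\rho$, the control $u_1=-\cH_{21}^{-1}f_2$ removes the terms of \eqref{Hilbert} that are linear in $u_2$. Thus $V_o^+<\infty$, and symmetrically $V_o^->-\infty$.

By Corollary \ref{cor-open}, the CDREs have a nondegenerate solution for every horizon $T$, and the game is solvable in both senses. If $D_0$ has a nontrivial kernel, then $\cN_{11}=D_0^\top P_{11}D_0$ is singular for every $P$. In that case there is no strongly regular solution, and (UCC) fails.
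\end{example}

The last example shows that the assumption ``$L\ge2$ or $D=0$'' cannot be omitted from Theorem \ref{thm-main} or Corollary \ref{cor-open}.

\begin{example}\label{ex-sharp}
Let $T=2$, $X=(X_1,X_2)\in\R^2$, $u_k=(a_k,z_k)\in\R^2$ and $\rho_k=(\rho_k',\rho_k'')$. Consider
\[
dX_k=a_k\,dt+z_k\,dW,\qquad J=2\E\Big\{\int_0^2\big[a_1a_2+\la\rho,u\ra\big]dt-X_1(2)X_2(2)\Big\}.
\]
Condition (CC) holds with equality. For any $L$, the regime-independent function
\[
P(t)=p(t)\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad p(t)=\frac1{1-t},
\]
solves \eqref{CDRE} on $(1,2]$. Indeed, $\cN_{11}=\cN_{22}=0$ and $\cN_{12}=\operatorname{diag}(1,p)$, and the equation reduces to $\dot p=p^2$, $p(2)=-1$. The matrix $\cN$ is invertible near the graph of this solution, so the solution is locally unique. It blows up at $t=1$. Hence \eqref{CDRE} has no solution on $[0,2]$, even if $\cN^{-1}$ is read as the pseudo-inverse.

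Now let $L=1$. By \cite{SY}, closed-loop solvability requires a solution on $[0,2]$ of the equation with the pseudo-inverse, so the game is not closed-loop solvable. Nevertheless, it has an open-loop saddle point for every $x$ and $\rho$. To construct it, put
\[
y=x_1-\E\int_0^2\rho_2'\,dt,\qquad Y(t)=y-\int_0^t\rho_2''\,dW,\qquad a_1^*=-Y-\rho_2'.
\]
The random variable $-Y(2)-x_1-\int_0^2a_1^*\,dt$ has mean zero. Since the filtration is Brownian, it equals $\int_0^2z_1^*\,dW$ for some square-integrable $z_1^*$. The control $u_1^*=(a_1^*,z_1^*)$ then gives $X_1(2)=-Y(2)$, and for every $u_2$,
\[
-\E[X_1(2)X_2(2)]=yx_2+\E\int_0^2(Ya_2-\rho_2''z_2)\,dt.
\]
All terms of $J(u_1^*,u_2)$ that contain $u_2$ cancel. Exchanging the players gives $u_2^*$ such that $J(u_1,u_2^*)$ is independent of $u_1$. Thus $(u_1^*,u_2^*)$ is a saddle point, and all four values in \eqref{order} are finite for every $\rho$.

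For $L\ge2$ and the same coefficients, Theorem \ref{thm-main} shows that at least one of $V^-$ and $V^+$ is infinite for all $\rho$ outside a meagre set. The construction above fails at the martingale representation, because $z_1^*$ cannot reproduce the dependence of $\rho$ on the chain.
\end{example}

\end{document}
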